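\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Lev}{\mathcal{S}}
\newcommand{\xin}{x_{\rm in}}
\newcommand{\TR}{\texttt{TR}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}

\title{Tight Deterministic Complexity of Convex Tensor Methods\\ Under Local Smoothness and Bounded Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p\ge2$ and let $f$ be a convex function whose $p$-th derivative varies at rate at most $L_0+L_1\|\nabla f(x)\|$ within distance $\delta$ of each point $x$. Suppose that the initial level set has radius at most $D$ and that $\delta\le L_1^{-1/p}\le D$. We prove that the deterministic, dimension-free complexity of reaching an optimality gap $\epsilon$ is
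\[
\Theta\Big(\big(L_0D^{p+1}/\epsilon\big)^{2/(3p+1)}+\big(L_1^{1/p}D\big)^{4/3}+\log\log(3D/\delta)\Big)
\]
evaluations of $f$ and its first $p$ derivatives, with constants depending only on $p$. Neither the initial gap nor the initial gradient appears. The constant $L_1$ enters through the exponent $4/3$ at every order, and the locality radius costs only an iterated logarithm. We also determine the complexity when a bound $\Delta\ge e^6\epsilon$ on the initial gap is given. The optimal method uses the problem constants and minimizes Taylor polynomials over balls; only evaluations are counted.
\end{abstract}

\section{Introduction}

Convex minimization with derivatives up to order $p$ is well understood when the $p$-th derivative has a global Lipschitz constant $L_0$. Starting at distance $R$ from a minimizer, of the order of $(L_0R^{p+1}/\epsilon)^{2/(3p+1)}$ evaluations are necessary \cite{ASS,Nes} and sufficient \cite{CHJJS,KG}. Exponentials and polynomials of high degree have no such constant. Following the first-order condition of Zhang et al.\ \cite{Zhang} and its second-order versions \cite{GJT,Xie}, Jerad \cite{Jerad} proposed to assume only that
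\begin{equation}\label{LS}
\|\nabla^pf(x)-\nabla^pf(y)\|\le\big(L_0+L_1\|\nabla f(x)\|\big)\|x-y\|\qquad\text{whenever }\|x-y\|\le\delta .
\end{equation}
For a convex function whose initial level set has radius $D$, his method \texttt{ARp-LS} takes $\Oh(|\log\epsilon|\,\epsilon^{-1/p})$ iterations, with a constant that grows polynomially in $1/\delta$ and in the initial gap. We ask what the two additional parameters $L_1$ and $\delta$ cost the best possible method in this setting.

Several upper bounds are known. Non-accelerated methods for $\delta=\infty$ are analyzed in \cite{SJD} for $p=2$ and in \cite{OGK} for all $p$. The closest work is that of Agafonov et al.\ \cite{Aga}. For $p=2$ they obtain
\[
\Oh\big((L_0R^3/\epsilon)^{2/7}\big)+\widetilde\Oh\big(1+(L_1^{1/2}R)^{2/3}+(R/\delta)^{2/3}\big)
\]
iterations, where the hidden logarithm involves the initial gradient. Their method is parameter-free, allows inexact Hessians and does not need bounded level sets. We know of no lower bound for general methods that involves $L_1$ or $\delta$ when $p\ge2$. For $p=1$, Rudomanov et al.\ \cite{Rud} showed that the cost of $L_1$ is $L_1R$ up to a logarithm. They also gave an upper bound with the term $(L_1R\log(2\Delta/\epsilon))^{2/3}$, again up to a logarithm, when the initial gap is at most $\Delta$.

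We answer the question for every $p\ge2$ and for deterministic methods in unrestricted dimension. Suppose that $\delta\le L_1^{-1/p}\le D$ and that the initial gap is at most $\Delta\in[e^6\epsilon,\infty]$. With $K=L_1^{1/p}D$, the optimal number of evaluations is
\begin{equation}\label{rate}
\Big(\frac{L_0D^{p+1}}{\epsilon}\Big)^{\frac{2}{3p+1}}
+\Big(K\min\Big\{K,\log\frac{\Delta}{\epsilon}\Big\}\Big)^{\frac23}
+\log\log\Big(3\min\Big\{\frac D\delta,\frac\Delta\epsilon\Big\}\Big),
\end{equation}
up to factors depending only on $p$. The polynomial dependence on $1/\delta$ in \cite{Aga,Jerad} can therefore be replaced by an iterated logarithm, which cannot be removed. The cost of $L_1$ grows with the initial gap only until it reaches $K^{4/3}$. This is polynomially more than the nearly linear cost for $p=1$.

The upper bound starts from a comparison of $\nabla^pf$ at two points along a detour made of gradient flow lines. This gives Taylor error bounds that contain neither $\delta$ nor a gradient, and it shows that $f$ grows at most exponentially under extrapolation. We insert these estimates into the accelerated proximal framework of G\"uler \cite{Gul} and Monteiro and Svaiter \cite{MS}. As in Kovalev and Gasnikov \cite{KG}, the schedule is fixed and the inner iterations are amortized. The exponent $2/3$ goes back to ball acceleration \cite{Ball}. The lower bound uses the resisting oracle of \cite{NY} in the zero-chain form of \cite{CDHS}, and a smoothed maximum of linear functions as in \cite{AH,Garg}. Its new ingredients are a smoothing whose higher derivatives are bounded by its own gradient, and a convex coupling of many copies at geometrically decreasing scales.

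Section~\ref{sec2} states the assumptions, proves the basic estimates and describes the algorithms. Section~\ref{sec3} proves the upper bound. Section~\ref{sec4} constructs the matching examples and specializes the result to $p=2$. Section~\ref{sec5} lists what remains open.

\medskip\noindent
\textbf{Notations.} Vectors carry the Euclidean norm and tensors the induced multilinear norm. $\B(x,r)$ is a closed ball, and $T_{h,p}(x,s)=\sum_{i=0}^p\nabla^ih(x)[s]^i/i!$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p$, as do the constants in $\Oh$, $\Omega$ and $\Theta$.

\section{Tensor Methods with Local Smoothness}\label{sec2}

Fix $p\ge2$ and an initial point $\xin\in\R^n$. The objective $f:\R^n\to\R$ satisfies the following.

\begin{assumption}\label{a1}
$f$ is convex and of class $C^p$.
\end{assumption}
\begin{assumption}\label{a2}
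Condition \eqref{LS} holds.
\end{assumption}
\begin{assumption}\label{a3}
$f$ attains its minimum $f_\star$ at a point $x_\star$, the set $\Lev=\{x: f(x)\le f(\xin)\}$ lies in $\B(x_\star,D)$, and $f(\xin)-f_\star\le\Delta$.
\end{assumption}

The value $\Delta=\infty$ is allowed. Throughout the paper,
\begin{equation}\label{range}
L_0\ge0,\qquad 0<\delta\le L_1^{-1/p}\le D<\infty,\qquad 0<e^6\epsilon\le\Delta\le\infty .
\end{equation}
This does not restrict the use of the upper bound, since the assumptions survive an increase of $L_1$ or $\Delta$ and a decrease of $\delta$. We write
\[
K\eqdef L_1^{1/p}D\ge1,\qquad \Lambda\eqdef\log(\Delta/\epsilon),\qquad N_0(\eta)\eqdef(L_0D^{p+1}/\eta)^{2/(3p+1)} .
\]
An \emph{evaluation} at $x$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. An algorithm knows $n$, $\xin$ and the parameters in \eqref{range}. It may evaluate anywhere and return any point. Let $\NN$ be the least number such that, for every $n$, some deterministic algorithm returns a point with $f(x)-f_\star\le\epsilon$ after at most $\NN$ evaluations on every $f$ satisfying Assumptions~\ref{a1}--\ref{a3}.

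Call a convex $C^p$ function $h:\R^n\to\R$ \emph{$(M_0,M_1)$-regular} on a set if, for every piecewise $C^1$ curve $\gamma$ in that set with endpoints $x$ and $z$,
\begin{equation}\label{path}
\|\nabla^ph(z)-\nabla^ph(x)\|\le\int_\gamma\big(M_0+M_1\|\nabla h\|\big)\,ds .
\end{equation}
Summing \eqref{LS} over fine partitions of $\gamma$ shows that $f$ is $(L_0,L_1)$-regular on $\R^n$. Suppose we add to $h$ a convex polynomial of degree at most two whose gradient has norm at most $G$ on the set. Since $p\ge2$, the left side of \eqref{path} does not change, so the sum is $(M_0+M_1G,M_1)$-regular there.

The gradient can be very large on the segment $[x,z]$. Our first lemma chooses a better curve.

\begin{lemma}\label{detour}
Let $h$ be $(M_0,M_1)$-regular on $\B(x,2\theta)$ and let $\|z-x\|\le\theta$. Then
\[
\|\nabla^ph(z)-\nabla^ph(x)\|\le3M_0\theta+3M_1\Big(\max\{h(x),h(z)\}-\min_{\B(x,2\theta)}h\Big).
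\]
\end{lemma}
\begin{proof}
Let $\varphi_t$ be the flow of $-\nabla h$. Since $h$ is convex and $C^2$, the map $\varphi_t$ is defined, $C^1$ and $1$-Lipschitz for all $t\ge0$, and $\|\nabla h\|$ does not increase along trajectories. Take any $W$ larger than the quantity in parentheses and set $t=\theta^2/W$.

Let $u\in[x,z]$ and $t'\le t$. If the trajectory of $u$ stays in $\B(x,2\theta)$ up to time $t'$, then
\[
\int_0^{t'}\|\nabla h(\varphi_a(u))\|^2\,da=h(u)-h(\varphi_{t'}(u))<W .
\]
By the Cauchy--Schwarz inequality its length is then less than $\sqrt{tW}=\theta$. Hence it stays in the ball up to time $t$, and $\|\nabla h(\varphi_t(u))\|\le\sqrt{W/t}=W/\theta$.

Now go from $x$ to $\varphi_t(x)$ along the flow, then along $\varphi_t([x,z])$, then back to $z$ along the flow. Each of the three arcs has length at most $\theta$ and satisfies $\int\|\nabla h\|\,ds\le W$. Apply \eqref{path} and take the infimum over $W$.
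\end{proof}

Let $\TR(h,x,\theta)$ denote $x+s$, where $s$ is a global minimizer of $T_{h,p}(x,\cdot)$ on $\B(0,\theta)$. For $p=2$ this is a convex trust-region subproblem. The step recovers most of the decrease available in the ball, even if $\theta$ is far larger than $\delta$.

\begin{lemma}\label{step}
Let $h$ be $(M_0,M_1)$-regular on $\B(x,2\theta)$. Put $\alpha=M_0\theta^{p+1}$ and $\beta=M_1\theta^p$, and suppose that $\beta\le1/6$. Let $m=\min_{\B(x,\theta)}h$, $\omega=h(x)-m$ and $x^+=\TR(h,x,\theta)$. Then
\[
h(x^+)-m\le4\alpha+8\beta\omega,\qquad \theta\|\nabla h(x^+)\|\le\omega+10\alpha+20\beta\omega .
\]
\end{lemma}
\begin{proof}
By convexity, $h\ge h(x)-2\omega=m-\omega$ on $\B(x,2\theta)$. Put $e_0=3\alpha+6\beta\omega$ and $e(z)=e_0+3\beta(h(z)-m)$ for $z\in\B(x,\theta)$. Lemma~\ref{detour} gives $\theta^p\|\nabla^ph(u)-\nabla^ph(x)\|\le e(z)$ for all $u\in[x,z]$. With $T(z)=T_{h,p}(x,z-x)$, Taylor's formula yields
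\[
|h(z)-T(z)|\le e(z)/2,\qquad \theta\|\nabla h(z)-\nabla T(z)\|\le e(z).
\]
Let $X=h(x^+)-m$. Comparing $x^+$ with a minimizer of $h$ on the ball gives $X\le(e_0+e(x^+))/2\le e_0+X/4$. Thus $X\le4e_0/3$, which is the first claim, and $e(x^+)\le5e_0/3$.

Optimality of $x^+$ and convexity of $h$ give
\[
\theta\|\nabla T(x^+)\|=\nabla T(x^+)\tr(x-x^+)\le h(x)-h(x^+)+e(x^+)\le\omega+e(x^+).
\]
Therefore $\theta\|\nabla h(x^+)\|\le\omega+10e_0/3$.
\end{proof}

Convexity bounds a function between two points. Regularity also bounds it beyond them.

\begin{lemma}\label{extra}
Let $\phi\ge0$ be $(M_0,M_1)$-regular on $\R^n$, and let $r>0$ satisfy $M_1r^p\le1/6$. If $z=u+t(w-u)$ with $t\ge1$, then
\[
\phi(z)\le(2t)^C\,e^{C\|z-u\|/r}\big(\max\{\phi(u),\phi(w)\}+M_0r^{p+1}\big).
\]
\end{lemma}
\begin{proof}
Assume $w\ne u$. Let $\chi(a)$ be the value of $\phi$ at distance $a$ from $u$ on the ray through $w$, and let $m(a)=\max_{[0,a]}\chi=\max\{\chi(0),\chi(a)\}$. Given $a>0$, put $\theta=\min\{a/p,r\}$. The $(p+1)$-th finite difference of $\chi$ on the nodes $a-p\theta,\dots,a,a+\theta$ equals $\theta^p$ times an average of $\chi^{(p)}(b+\theta)-\chi^{(p)}(b)$ over $b\in[a-p\theta,a]$. By Lemma~\ref{detour},
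\[
\chi(a+\theta)\le2^{p+1}m(a)+3M_0r^{p+1}+\tfrac12m(a+\theta).
\]
Hence $m(a+\theta)+M_0r^{p+1}\le2^{p+2}(m(a)+M_0r^{p+1})$. Each such move multiplies $a$ by $1+1/p$ or adds $r$ to it. Starting at $\|w-u\|$, we pass $\|z-u\|$ after at most $2+\log t/\log(1+1/p)+\|z-u\|/r$ moves.
\end{proof}

We now state the algorithms. The first one approximately minimizes $\psi+\frac12\|\cdot\|^2$ by following a regularization path.

\begin{algorithm}[H]
\caption{\texttt{PROX}$(\psi)$}
\begin{algorithmic}[1]
\Statex Let $h_j=2^{-j}\psi+\frac12\|\cdot\|^2$. A \emph{$j$-step} maps $z$ to $z^+=\TR\big(h_j,z,(3+\|z\|)^{-1/2}\big)$. It is \emph{terminal} if $\|\nabla h_j(z^+)\|\le1$.
\State For $J=0,1,\dots$, take one $J$-step from $0$, until a step is terminal. Call its result $z_J$.
\State For $j=J-1,\dots,0$, take successive $j$-steps from $z_{j+1}$, until one is terminal. Call its result $z_j$.
\State Return $z_0$.
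\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{prox}
Let $\psi$ be $(\frac1{200},\frac1{200})$-regular on $\R^n$ and let $G=h_0(0)-\min h_0$. Then \texttt{PROX} stops after $\Oh\big((1+\|z_0\|+\log(1+G))^2\big)$ evaluations.
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The second algorithm reduces the gap from $E$ to $\eta$. Its constant $\kappa_\tau\ge2$ depends only on $p$ and is fixed in Lemma~\ref{pot}.

\begin{algorithm}[H]
\caption{\texttt{ACC}$(x_0,E,\eta)$}
\begin{algorithmic}[1]
\Require $x_0\in\Lev$, $f(x_0)-f_\star\le E$ and $\xi\eqdef\log(E/\eta)\ge1$.
\State Set $1/\tau=\kappa_\tau\big(1+(K^2/\xi)^{1/3}+N_0(\eta)\big)$, $\sigma=1-\tau$, $A_k=\sigma^{-k}D^2/E$, $\lambda_k=\tau^2A_{k+1}$.
\State Let $N$ be the least integer with $A_N\ge3D^2/\eta$. Set $r=\tau D/\sqrt N$, $x_{-1}=x_0$, $e_0=0$.
\For{$k=0,\dots,N-1$}
\State $y_k=x_k+\sigma(x_k-x_{k-1})$
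\State $x_{k+1}=y_k+r\,\texttt{PROX}(\psi_k)$, where $\psi_k(z)=r^{-2}\lambda_kf(y_k+rz)+r^{-1}e_k\tr z$
\State $e_{k+1}=e_k+\lambda_k\nabla f(x_{k+1})+x_{k+1}-y_k$
\EndFor
\State Return the better of $x_0$ and $x_N$.
\end{algorithmic}
\end{algorithm}

This is a Monteiro--Svaiter iteration with proximal center $y_k-e_k$. It matters that the inner method starts at $y_k$. We shall be able to bound $f(y_k)$, whereas a move by $e_k$ in a direction of high curvature could increase $f$ by an arbitrary amount.

\section{Complexity analysis}\label{sec3}

\subsection{Known initial gap}

For the analysis only, we let \texttt{ACC} perform the additional iteration $k=N$. Write
\[
F_k=f(x_k)-f_\star,\quad g_k=\nabla f(x_k),\quad d_k=x_{k+1}-y_k,\quad s_k=d_k+e_k,\quad \rho_k=1+\|s_k\|/r .
\]

\begin{lemma}\label{pot}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that $\kappa_\tau$ is large enough. Then $N\le3\xi/\tau$, iterations $0,\dots,N$ are well defined, and for these iterations
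\begin{equation}\label{small}
\max\{L_1r^p,\ \lambda_kL_0r^{p-1}\}\le\tfrac1{400},\qquad \|e_{k+1}\|\le r,\qquad \max\{\|d_k\|,\lambda_k\|g_{k+1}\|\}\le r\rho_k .
\end{equation}
Moreover, $\sum_{k=0}^N\rho_k^2\le14N$ and $A_kF_k\le\frac52D^2$ for $0\le k\le N+1$. In particular $F_N\le\eta$.
\end{lemma}
\begin{proof}
From $\tau\le\log(1/\sigma)\le2\tau$ we get $\xi/(2\tau)\le N\le3\xi/\tau$, so $r^2\le2\tau^3D^2/\xi$. Also $A_{N+1}\le12D^2/\eta$. Thus, for $k\le N$,
\[
L_1r^p\le(2\tau^3K^2/\xi)^{p/2},\qquad \lambda_kL_0r^{p-1}\le C\big(\tau N_0(\eta)\big)^{(3p+1)/2}.
\]
Fix $\kappa_\tau$ so that both are at most $1/400$. If $\|e_k\|\le r$, then $\psi_k$ is $(\lambda_kL_0r^{p-1}+L_1r^p,\,L_1r^p)$-regular. Lemma~\ref{prox} applies, and the last test in \texttt{PROX} reads $\|e_{k+1}\|\le r$. The rest of \eqref{small} follows from $d_k=s_k-e_k$ and $\lambda_kg_{k+1}=e_{k+1}-s_k$.

Define $v_k$ by $\sigma x_k+\tau v_k=y_k-e_k$, and put $a_k=A_{k+1}-A_k=\lambda_k/\tau$. Substitution gives $v_0=x_0$ and $v_{k+1}=v_k-a_kg_{k+1}$. By convexity,
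\begin{align*}
A_{k+1}F_{k+1}-A_kF_k&\le g_{k+1}\tr\big(A_k(x_{k+1}-x_k)+a_k(x_{k+1}-x_\star)\big)\\
&=A_{k+1}g_{k+1}\tr s_k+a_kg_{k+1}\tr(v_k-x_\star).
\end{align*}
Hence $P_k=A_kF_k+\frac12\|v_k-x_\star\|^2$ satisfies
\[
P_{k+1}-P_k\le\frac{\|\lambda_kg_{k+1}+s_k\|^2-\|s_k\|^2}{2\tau^2}\le\frac{r^2-\|s_k\|^2}{2\tau^2}.
\]
Since $P_0\le\frac32D^2$ and $(N+1)r^2/(2\tau^2)\le D^2$, we obtain $P_k\le\frac52D^2$ and $\sum_{k=0}^N\|s_k\|^2\le5Nr^2$.
\end{proof}

It remains to count inner iterations, which requires a bound on $f(y_k)$. We obtain it by looking one iteration ahead. The point $y_k$ is a bounded extrapolation of two nearby points, and each of them is a convex combination of a past iterate and the future iterate $x_{k+2}$.

\begin{lemma}\label{amort}
Under the hypotheses of Lemma~\ref{pot}, \texttt{ACC} uses $\Oh(N)$ evaluations.
\end{lemma}
\begin{proof}
Fix $0\le k\le N-1$. Since $d_k=x_{k+1}-(1+\sigma)x_k+\sigma x_{k-1}$, we have
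\begin{align*}
w&\eqdef\frac{x_{k+2}+\sigma x_k}{1+\sigma}=x_{k+1}+\frac{d_{k+1}}{1+\sigma},\\
u&\eqdef\frac{(1+\sigma)x_{k+2}+\sigma^2x_{k-1}}{1+\sigma+\sigma^2}=x_{k+1}+\frac{(1+\sigma)d_{k+1}+\sigma d_k}{1+\sigma+\sigma^2}.
\end{align*}
Eliminating $x_{k+2}$ gives
\begin{equation}\label{collinear}
y_k=u+t(w-u),\qquad t=(1+\sigma)^2/\sigma\in[4,\tfrac92],\qquad \|y_k-u\|\le2r(\rho_k+\rho_{k+1}).
\end{equation}
Define
\[
\phi(x)=\frac{\lambda_k}{r^2}\big(f(x)-f(x_{k+1})-g_{k+1}\tr(x-x_{k+1})\big),\qquad
b_i=\frac{\lambda_i}{r^2}\big(F_{i+1}-(1+\sigma)F_i+\sigma F_{i-1}\big).
\]
Convexity, \eqref{small} and $\lambda_k=\sigma\lambda_{k+1}$ give $\phi\ge0$ and
\begin{equation}\label{phiuw}
\phi(w)\le\frac{\sigma b_{k+1}+\rho_k\rho_{k+1}}{1+\sigma},\qquad
\phi(u)\le|b_k|+|b_{k+1}|+\rho_k(\rho_k+\rho_{k+1}).
\end{equation}
The first inequality implies $b_{k+1}\ge-2\rho_k\rho_{k+1}$. Also $b_0\ge-\lambda_0F_0/r^2\ge-2N$. The sum of the $b_i$ telescopes:
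\[
\sum_{i=0}^Nb_i=\lambda_N(F_{N+1}-F_N)/r^2\le\tfrac52N .
\]
Together with Lemma~\ref{pot}, these three facts show that $\sum_{i=0}^N|b_i|=\Oh(N)$.

The function $\phi$ is $(M_0,L_1)$-regular with $M_0=\lambda_kr^{-2}(L_0+L_1\|g_{k+1}\|)$, and $M_0r^{p+1}\le\rho_k$ by \eqref{small}. Lemma~\ref{extra}, \eqref{collinear} and \eqref{phiuw} therefore give
\[
\phi(y_k)\le e^{C(\rho_k+\rho_{k+1})}\big(1+|b_k|+|b_{k+1}|\big).
\]
In the $k$-th call of \texttt{PROX}, the output is $z_0=d_k/r$. The function $h_0$ is $1$-strongly convex and $\|\nabla h_0(z_0)\|\le1$, so
\[
h_0(0)-\min h_0\le\tfrac12+h_0(0)-h_0(z_0)=\tfrac12+\phi(y_k)+\tfrac12\|z_0\|^2-\nabla h_0(z_0)\tr z_0\le\phi(y_k)+2\rho_k^2 .
\]
By Lemma~\ref{prox} and $\log^2(1+b)\le b$, this call costs $\Oh(\rho_k^2+\rho_{k+1}^2+|b_k|+|b_{k+1}|)$ evaluations. The sum over $k$ is $\Oh(N)$.
\end{proof}

\begin{lemma}\label{restart}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. Let $0<\eta<E$ and $\xi=1+\log(E/\eta)$. From a point of $\Lev$ with gap at most $E$, a point of $\Lev$ with gap at most $\eta$ can be found with $\Oh\big(\xi+(K\xi)^{2/3}+N_0(\eta)\big)$ evaluations.
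\end{lemma}
\begin{proof}
Let $\eta_j=\eta\exp(2^j-1)$ and $J=\lceil\log_2\xi\rceil$, so that $\eta_J\ge E$. Use \texttt{ACC} to go from $\eta_{j+1}$ to $\eta_j$ for $j=J-1,\dots,0$. By Lemmas~\ref{pot} and~\ref{amort}, run $j$ costs $\Oh\big(2^j+(K2^j)^{2/3}+2^jN_0(\eta_j)\big)$. Finally, $2^J\le2\xi$ and $\sum_j2^jN_0(\eta_j)=\Oh(N_0(\eta))$.
\end{proof}

\subsection{Arbitrary initial gap}

We next show that only the first $\Oh(K)$ halvings of the gap are expensive, as long as the gap exceeds a multiple of
\[
\Gamma\eqdef\max\{\epsilon,\ L_0D^{p+1}\}.
\]

\begin{lemma}\label{growth}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, and let $\Delta_0=f(\xin)-f_\star$. Two evaluations give a number $\hat\Delta\in[\Delta_0,\ 8K(\Delta_0+4\Gamma)]$. For some $\nu\ge1$ depending only on $p$,
\begin{equation}\label{errbound}
\hat\Delta\,\|x-x_\star\|^\nu\le(e^KD)^\nu\max\{f(x)-f_\star,\ \Gamma\}\qquad\text{for all }x\in\Lev .
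\end{equation}
\end{lemma}
\begin{proof}
Let $r=D/(4K)$, so that $L_1r^p\le1/16$. Put $x^+=\TR(f,\xin,r)$ and $\hat\Delta=8K(f(\xin)-f(x^+)+4\Gamma)$. In Lemma~\ref{step} we have $\omega\ge\Delta_0/(4K)$ by convexity, and that lemma gives $f(\xin)-f(x^+)\ge\omega/2-4\Gamma$. The bounds on $\hat\Delta$ follow.

Let $x\in\Lev$ with $d=\|x-x_\star\|\in(0,D]$. The point $x_\star+(2D/d)(x-x_\star)$ lies outside $\Lev$. Lemma~\ref{extra} for $\phi=f-f_\star$ gives
\[
\Delta_0\le(4D/d)^Ce^{8CK}\big(f(x)-f_\star+\Gamma\big).
\]
Since $K\ge1$ and $D/d\ge1$, this and the upper bound on $\hat\Delta$ imply \eqref{errbound}.
\end{proof}

\begin{theorem}\label{upper}
Let $p\ge2$ and suppose that \eqref{range} holds. Then $\NN$ is at most $C$ times the quantity \eqref{rate}.
\end{theorem}
\begin{proof}
If $\Lambda\le K$, apply Lemma~\ref{restart} with $E=\Delta$ and $\eta=\epsilon$. Suppose now that $\Lambda>K$. Compute $\hat\Delta$ and set
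\[
t_0=\frac1{32K^p},\qquad t_{i+1}=t_i^{1+1/\nu},\qquad E_i=\hat\Delta\,(t_ie^{-K})^\nu,\qquad \bar E=8\Gamma\,(e^K/t_0)^\nu .
\]
Then $E_{i+1}=t_iE_i$ and $E_0\le\Delta_0+\Gamma$.

It is enough to reach a point of $\Lev$ with gap at most $\bar E$. Indeed, $\log(\bar E/\epsilon)=\Oh(K+\log(1+N_0(\epsilon)))$, so Lemma~\ref{restart} then finishes with $\Oh(K^{4/3}+N_0(\epsilon))$ evaluations. If $E_0\le8\Gamma$, then $\xin$ is such a point. Otherwise, use Lemma~\ref{restart} to go from $\hat\Delta$ to a point $z_0\in\Lev$ with gap at most $E_0$. This costs $\Oh(K^{4/3})$, because $\log(\hat\Delta/E_0)=\Oh(K)$ and $N_0(E_0)\le1$.

Suppose that $z_i\in\Lev$ has gap at most $E_i$, where $E_i>8\Gamma$. By \eqref{errbound}, $x_\star\in\B(z_i,\theta)$ for $\theta=t_iD$. Let $z_{i+1}$ be the better of $z_i$ and $\TR(f,z_i,\theta)$. Lemma~\ref{step} applies with $\alpha\le\Gamma$, $\beta=K^pt_i^p\le t_i/32$ and $\omega\le E_i$. It gives
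\[
f(z_{i+1})-f_\star\le4\Gamma+t_iE_i/4\le\max\{8\Gamma,E_{i+1}\}.
\]
Stop if $E_{i+1}\le8\Gamma$ or $\theta\le\delta/2$, and otherwise repeat.

In the first case the gap is at most $8\Gamma$. In the second case $\B(z_i,\theta)\subset\B(x_\star,\delta)$. Condition \eqref{LS} at $x_\star$, where the gradient vanishes, shows that $\nabla^pf$ varies by at most $4L_0\theta$ on $\B(z_i,\theta)$. The Taylor error there is at most $2\Gamma$, so the gap at $z_{i+1}$ is at most $4\Gamma$.

The first test holds once $t_i\le\epsilon/\Delta$, and the second once $t_i\le\delta/(2D)$. Since $\log(1/t_i)\ge(1+1/\nu)^i$, the number of steps is $\Oh(1+\log\log(3\min\{D/\delta,\Delta/\epsilon\}))$.
\end{proof}

\section{Worst-Case Examples}\label{sec4}

In this section $\xin=0$. Fix a convex $C^\infty$ function $H$ with $H(t)=\max\{t,0\}$ for $|t|\ge1$. Then $H(t)\ge\max\{t,0\}$ and $0\le H'\le1$. Put $\chi(t)=H(e^t-2)$. This function is convex and nondecreasing, vanishes for $t\le0$, and equals $e^t-2$ for $t\ge\log3$.

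\subsection{The gradient-dependent constant}

Fix integers $\ell,m\ge1$, and let $\kappa=\ell^{3/2}$ and $T=m(\ell+1)$. The example has $m$ blocks, each of which takes $\ell+1$ evaluations to uncover. The blocks are built from the following smoothed maximum.

\begin{lemma}\label{smax}
There is a convex $C^\infty$ function $\Phi:\R^\ell\to\R$ such that, for all $u$:
\begin{enumerate}
\item[(i)] $\max_i(-\sqrt\ell\,u_i)-2\le\Phi(u)\le\max_i(-\sqrt\ell\,u_i)$ and $1\le\|\nabla\Phi(u)\|\le\sqrt\ell$;
\item[(ii)] $\|\nabla^k\Phi(u')\|\le C\kappa^{k-1}\|\nabla\Phi(u)\|$ if $\|u'-u\|\le1/\kappa$ and $1\le k\le p+1$;
\item[(iii)] if $u_i=\dots=u_\ell=0$, then near $u$ the function $\Phi$ depends only on its first $i$ arguments.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

A block variable is $y=(u,b,v)\in\R^\ell\times\R\times\R^T$. The component $v$ only leaves room for rotations. Let $\mu=1/80$, $q=1/160$, $u^\circ=20\ell^{-1/2}(1,\dots,1)$ and $y^\circ=(u^\circ,20,0)$. With $\bar u=\ell^{-1/2}\sum_iu_i$, define
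\[
\mathcal L(y)=-\tfrac14(\bar u+b)-4,\qquad V(y)=\Phi(u)-\mathcal L(y).
\]
Then $\nabla\mathcal L=-\mu y^\circ$ has norm less than $1/2$, and $\mathcal L(y^\circ)=-14$. Lemma~\ref{smax}(i) gives
\begin{equation}\label{V}
\begin{gathered}
\tfrac12\|\nabla\Phi\|\le\|\nabla_uV\|\le\|\nabla V\|\le2\sqrt\ell,\\
V(y^\circ)\le-6,\qquad V(y)\ge2\ \text{ if }u_\ell=b=0 .
\end{gathered}
\end{equation}
For the last claim, note that $u_\ell=0$ implies $\max_i(-\sqrt\ell\,u_i)\ge\max\{0,-\bar u\}\ge-\bar u/4$.

For $x=(x_1,\dots,x_m)$ with blocks $x_j=(u_j,b_j,v_j)$, and with $b_0\eqdef20$, set
\begin{gather*}
a_j=b_{j-1}-2+\mathcal L(x_j),\qquad G_j=H\big(a_j+H(V(x_j))\big),\qquad
F=\sum_{j=1}^mq^j\Big(G_j+\frac\mu2\|x_j\|^2\Big),\\
W(x)=\kappa^{-1}q^m\chi\big(\kappa(\|x\|-100\sqrt m)\big),\qquad f=F+W .
\end{gather*}
These functions are convex and $C^\infty$, and $F$ is $\mu q^m$-strongly convex. The coordinate $b_{j-1}$ switches block $j$ on. The affine piece $\mathcal L$ makes a solved block exactly quadratic, so that it contributes nothing to \eqref{LS} while the much smaller later blocks are solved. The wall $W$ bounds the level set.

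\begin{lemma}\label{hard}
\begin{enumerate}
\item[(i)] If $\|x'-x\|\le1/(2\kappa)$ and $3\le k\le p+1$, then
\[
\|\nabla^kf(x')\|\le C\kappa^{k-1}\|\nabla f(x)\|\qquad\text{and}\qquad\|\nabla^kF(x')\|\le C\kappa^{k-1}\sqrt\ell .
\]
\item[(ii)] $F$ and $f$ have the same minimizer $x_\star$, with $\|x_\star\|\le30\sqrt m$. For both functions the gap is at most $1$ at the origin, and at least $2q^m$ wherever $b_m=0$.
\item[(iii)] If $f(x)\le f(0)$, then $\|x-x_\star\|\le C(\sqrt m+m/\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha_j=H'(a_j+H(V(x_j)))$, $w_j=\alpha_jH'(V(x_j))$ and $\alpha_{m+1}=0$. Let $e_b$ be the unit vector of the coordinate $b$. Then
\begin{equation}\label{gradF}
q^{-j}\nabla_{x_j}F=w_j\nabla V(x_j)+\mu(x_j-y^\circ)+(1-\alpha_j)\mu y^\circ+q\alpha_{j+1}e_b .
\end{equation}

\emph{Step 1: if $\|\nabla F(x)\|<q^{j+1}$, then $\|x_i-y^\circ\|\le1$ for all $i\le j$.}
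We use induction on $i$, so we may assume $|b_{i-1}-20|\le1$. With $b_{i-1}$ fixed, $G_i+\frac\mu2\|x_i\|^2$ is a $\mu$-strongly convex function of $x_i$. Its gradient vanishes at $y^\circ$, where $V\le-6$ and $a_i\ge3$. Its gradient at $x_i$ is $q^{-i}\nabla_{x_i}F-q\alpha_{i+1}e_b$, which has norm at most $2q=\mu$. The claim follows.

\emph{Step 2: for $x'\in\B\eqdef\B(x,1/(2\kappa))$ and $2\le k\le p+1$,}
\begin{equation}\label{Gk}
\|\nabla^kG_j(x')\|\le C\kappa^{k-1}Z_j,\qquad Z_j\eqdef w_j(x)\|\nabla\Phi(u_j)\|+\ell^{-1/2}.
\end{equation}
Every derivative of positive order of $(a,t)\mapsto H(a+H(t))$ is bounded. By the chain rule, $\nabla^kG_j(x')$ is $w_j(x')\nabla^k\Phi(u_j')$ plus terms with bounded coefficients and $i\ge2$ factors. The factors are derivatives of $a_j$ or $V$ whose orders sum to $k$. By Lemma~\ref{smax}, such a term has norm at most $C\kappa^{k-i}\ell^{i/2}\le C\kappa^{k-1}\ell^{-1/2}$. Moreover $|w_j(x')-w_j(x)|\le C\sqrt\ell/\kappa=C/\ell$ and $\|\nabla\Phi\|\le\sqrt\ell$. This proves \eqref{Gk}.

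\emph{Step 3: if $G_j$ is not affine on $\B$, then $Z_j\le C\gamma$, where $\gamma=q^{-j}\|\nabla F(x)\|$.}
Suppose first that $\gamma\ge q$. If $w_j>0$, then $V(x_j)>-1>V(y^\circ)$, so $\nabla V(x_j)\tr(x_j-y^\circ)\ge0$. The first two vectors in \eqref{gradF} thus always have a nonnegative inner product. Hence $w_j\|\nabla V(x_j)\|\le\gamma+1$ and $Z_j\le2\gamma+3\le C\gamma$.

Suppose next that $\gamma<q$. Step 1 gives $a_j(x)\ge5/2$, so $a_j>1$ on $\B$. Therefore $\alpha_j=1$ and $G_j=a_j+H(V)$ on $\B$. Since $G_j$ is not affine, $V>-1$ somewhere on $\B$, and so $V(x_j)>-2$ by \eqref{V}. On the other hand, $V(u^\circ,b_j,v_j)\le-5$. Convexity yields
\[
\nabla_uV(x_j)\tr(u_j-u^\circ)\ge3,\qquad\text{hence}\qquad\|u_j-u^\circ\|\ge\ell^{-1/2}.
\]
The $u$-component of \eqref{gradF} is $w_j\nabla_uV(x_j)+\mu(u_j-u^\circ)$. The two summands have a nonnegative inner product, so each has norm at most $\gamma$. Thus $Z_j\le(2+1/\mu)\gamma$.

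\emph{Step 4: summation.}
Terms $G_j$ whose indices have the same parity depend on disjoint sets of variables. For $k\ge3$ this gives $\|\nabla^kF(x')\|\le2\max_jq^j\|\nabla^kG_j(x')\|$. Steps 2 and 3 now give the second bound in (i), and
\begin{equation}\label{Fk}
\|\nabla^kF(x')\|\le C\kappa^{k-1}\|\nabla F(x)\|.
\end{equation}

\emph{Step 5: proof of (ii) and (iii).}
By Step 1, every block of the minimizer $x_\star$ of $F$ is within distance $1$ of $y^\circ$. So $\|x_\star\|\le30\sqrt m$, $W(x_\star)=0$, and $x_\star$ minimizes $f$. If $b_m=0$, then $\|x-x_\star\|\ge19$, and the gap is at least $19^2\mu q^m/2>2q^m$.

Since $V(0)\ge2$ and $\Phi(0)\le0$, we have $G_1(0)\le18$ and $G_j(0)=0$ for $j\ge2$. Thus $f(0)=F(0)\le1$, while $F\ge0$. If $f(x)\le f(0)$, then $W(x)\le1$. This forces $\|x\|\le100\sqrt m+\kappa^{-1}\log(2+\kappa q^{-m})$, which gives (iii).

\emph{Step 6: the wall.}
If $\|x\|\le100\sqrt m-1$, then $W=0$ near $\B$ and the first bound in (i) is \eqref{Fk}. Otherwise $\|x\|\ge\max\{99,3\|x_\star\|\}$. For the unit vector $e$ along $x-x_\star$,
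\[
\nabla F(x)\tr e\ge\mu q^m\|x-x_\star\|\ge q^m/2,\qquad \nabla W(x)\tr e\ge\|\nabla W(x)\|/2 .
\]
Hence $q^m+\|\nabla W(x)\|\le2\|\nabla f(x)\|$ and $\|\nabla F(x)\|\le3\|\nabla f(x)\|$. For $|t'-t|\le1$ and $1\le i\le p+1$ we have $|\chi^{(i)}(t')|\le C(1+\chi'(t))$. The derivatives of $\|\cdot\|$ of these orders are bounded outside the unit ball. Therefore $\|\nabla^kW(x')\|\le C\kappa^{k-1}(q^m+\|\nabla W(x)\|)$. Adding \eqref{Fk} completes the proof of (i).
\end{proof}

\begin{lemma}\label{chain}
Consider a deterministic algorithm that uses fewer than $T$ evaluations. There is an orthonormal coordinate system in each block such that, on $f$ written in these coordinates, the algorithm returns a point with $b_m=0$. The same holds for $F$.
\end{lemma}
\begin{proof}
Number the coordinates $u_{1,1},\dots,u_{1,\ell},b_1,\dots,u_{m,1},\dots,u_{m,\ell},b_m$ from $1$ to $T$. Suppose that coordinates $t,\dots,T$ vanish at $x$, and that coordinate $t$ belongs to block $j$. We claim that near $x$ all the $G_i$ depend only on coordinates $1,\dots,t$.

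This is clear for $i<j$, and for $i=j$ if coordinate $t$ is $b_j$. In the other cases $u_{i,\ell}=b_i=0$, so \eqref{V} gives $G_i=H(b_{i-1}-2+\Phi(u_i))$ near $x$. For $i=j$, apply Lemma~\ref{smax}(iii). For $i>j$, the argument of $H$ is at most $-2$ at $x$, so $G_i$ vanishes near $x$.

We may assume that the algorithm generates exactly $T$ points, the last being its output. When it generates point $t$, choose the unit vector of coordinate $t$ within its block, orthogonal to the vectors already chosen and to points $1,\dots,t$. The block has dimension $\ell+1+T$, so this is possible. Coordinates $t,\dots,T$ then vanish at point $t$. By the claim, and because $\|x_j\|$ and $\|x\|$ do not depend on the choices, the answer at point $t$ is determined by the first $t$ vectors. The construction is therefore consistent, and $b_m=0$ at point $T$.
\end{proof}

\subsection{The locality radius}

The last term of \eqref{rate} is needed already in one dimension. The nested interval argument below is in the spirit of the $\log\log(1/\epsilon)$ lower bounds for strongly convex functions \cite{ASS,NY}.

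\begin{lemma}\label{oned}
If \eqref{range} holds, then $\NN\ge c\log\log(3\min\{D/\delta,\Delta/\epsilon\})-C$.
\end{lemma}
\begin{proof}
Fix $P\in C^\infty(\R)$ with $P(s)=s$ for $|s|\le1/2$ and $P(s)=0$ for $|s|\ge1$. Let $\gamma\in(0,1/16]$ be a small constant. Start from $f_0(x)=x^2/2$, $a_0=0$ and $r_0=1$, and define
\[
r_{t+1}=\gamma r_t^{p+1},\qquad a_{t+1}=a_t\pm2r_{t+1},\qquad
f_{t+1}(x)=f_t(x)-(a_{t+1}-a_t)\,r_tP\Big(\frac{x-a_t}{r_t}\Big).
\]
Let $I_t=(a_t-r_t,a_t+r_t)$. By induction, $I_{t+1}\subset[a_t-r_t/4,a_t+r_t/4]$ and $f_t'(x)=x-a_t$ on $I_t$.

The two candidates for $I_{t+1}$ are disjoint. Choose one that misses the algorithm's $(t+1)$-th point, and answer with $f_{t+1}$. Later corrections vanish to all orders outside $I_{t+1}$, so the answers are consistent. An algorithm with fewer than $J$ evaluations thus returns a point outside $I_J$, where the gap of $f_J$ is at least $r_J^2/2$ provided that $f_J$ is convex.

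For $2\le k\le p+1$, the $k$-th derivative of $f_{t+1}-f_t$ is supported in the shell $r_t/2\le|x-a_t|\le r_t$ and is bounded by $C\gamma r_t^{p+2-k}$. Fix $\gamma$ so that this is at most $r_t/16$. The shells are disjoint, so $1/2\le f_J''\le3/2$. The minimizer is $a_J$, the gap at $0$ is at most $3/64$, and the initial level set has radius at most $1$.

If $x'$ lies in shell $t<J$ and $|x-x'|\le r_J/8$, then $|x-a_J|\ge r_t/8$. Hence
\[
|f_J^{(k)}(x')|\le r_t/16\le|f_J'(x)|\qquad(3\le k\le p+1).
\]
Outside the shells these derivatives vanish. Since $D^{-p}\le L_1$, the function $4\epsilon r_J^{-2}f_J(x/D)$ satisfies Assumptions~\ref{a1}--\ref{a3} whenever $r_J\ge\max\{8\delta/D,\sqrt{\epsilon/\Delta}\}$. Its gap at the output is at least $2\epsilon$, so $\NN\ge J$ for every such $J\ge1$. It remains to note that $\log(1/r_J)\le C(p+1)^J$.
\end{proof}

\subsection{The tight bound}

\begin{theorem}\label{main}
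Let $p\ge2$ and suppose that \eqref{range} holds. The deterministic, dimension-free evaluation complexity under Assumptions~\ref{a1}--\ref{a3} is
\[
\NN=\Theta\Big(N_0(\epsilon)+\big(K\min\{K,\Lambda\}\big)^{2/3}+\log\log\big(3\min\{D/\delta,\Delta/\epsilon\}\big)\Big).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{upper}. The two admissible functions $8\epsilon(x\pm D/2)^2/D^2$ have no common $\epsilon$-solution, so $\NN\ge1$. It therefore suffices to prove $\NN\ge cX-C$ for each of the three terms $X$. Lemma~\ref{oned} does this for the third.

For the second term, consider $\tilde f(x)=\epsilon q^{-m}f(x/s)$ with $s=C_1\kappa L_1^{-1/p}$. If the constant $C_1$ is large enough, Lemma~\ref{hard}(i) gives
\begin{equation}\label{scaled}
\|\nabla^k\tilde f(x')\|\le L_1^{(k-1)/p}\|\nabla\tilde f(x)\|\qquad\text{for }\|x'-x\|\le L_1^{-1/p},\quad 3\le k\le p+1 .
\end{equation}
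The case $k=p+1$ implies \eqref{LS}, even with $L_0=0$. The initial gap is at most $160^m\epsilon\le e^{6m}\epsilon$. The initial level set has radius at most $C_2L_1^{-1/p}(\ell^{3/2}\sqrt m+m)$ for a constant $C_2$. Put $K'=K/(2C_2)$. If $K'<1$, the second term is bounded by a constant. Otherwise take
\[
m=\lfloor\min\{K',\Lambda/6\}\rfloor\ge1,\qquad \ell=\lfloor(K'^2/m)^{1/3}\rfloor\ge1 .
\]
Assumption~\ref{a3} then holds, and all the assumptions are invariant under rotations. The gap is at least $2\epsilon$ where $b_m=0$. By Lemma~\ref{chain},
\[
\NN\ge m\ell\ge\tfrac12(K'm)^{2/3}\ge c\,(K\min\{K,\Lambda\})^{2/3}.
\]

The first term is the classical one \cite{ASS,Nes}; we check it under Assumption~\ref{a3}. Take $m=1$ and the function $160\epsilon F(160x/D)$. Its initial gap is at most $160\epsilon$. Since $F$ is $\mu q$-strongly convex, its initial level set has radius at most $D$. By Lemma~\ref{hard}(i), its derivative of order $p+1$ is bounded by $C\epsilon\ell^{(3p+1)/2}D^{-p-1}$. This is at most $L_0$ for $\ell=\lfloor cN_0(\epsilon)\rfloor$. If $\ell\ge1$, Lemma~\ref{chain} gives $\NN\ge\ell$.
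\end{proof}

For second-order methods with no bound on the initial gap, the theorem reads as follows.

\begin{corollary}
Let $p=2$, $\Delta=\infty$ and $0<\delta\le L_1^{-1/2}\le D$. Then
\[
\NN=\Theta\Big((L_0D^3/\epsilon)^{2/7}+L_1^{2/3}D^{4/3}+\log\log(3D/\delta)\Big).
\]
\end{corollary}

We close with three comments on the setting of \cite{Jerad}.

First, that paper also assumes $-\nabla^if(x)[u]^i\le M_{0,i}+M_{1,i}\|\nabla f(x)\|$ for unit vectors $u$ and $2\le i\le p$. Our upper bound does not use this. The examples for the second and third terms satisfy it with $M_{0,i}=0$ and $M_{1,i}=L_1^{(i-1)/p}$, by convexity, \eqref{scaled} and the proof of Lemma~\ref{oned}.

Second, the bounded level set is essential for the exponent $4/3$. Suppose that only $\|\xin-x_\star\|\le D$ is required and that $\Delta=\infty$. By Lemma~\ref{hard}(ii), $\tilde f$ is then admissible with $\ell=1$ and $m=\lfloor cK^2\rfloor$, so $\Omega(K^2)$ evaluations are necessary.

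Third, the explicit bound printed in \cite[Theorem~3.2]{Jerad} depends on $D$ only through $\log D$. Our example with $m=1$ needs $\Omega(D^{2/3})$ evaluations when the other parameters are fixed, so that bound must be multiplied by a power of $D$. The factor is lost in the equality in \cite[(3.17)]{Jerad}, which holds only for $\nu_0=1$. The order in $\epsilon$ stated there is unaffected.

\section{Conclusion and Perspectives}\label{sec5}

In the range \eqref{range}, each of the parameters $L_0$, $L_1$ and $\delta$ contributes one additive term to the deterministic complexity of convex minimization with a bounded level set. All three terms are tight up to factors depending on $p$. Without a bound on the initial gap, the price of local smoothness over global smoothness is $(L_1^{1/p}D)^{4/3}+\log\log(3D/\delta)$.

Several questions are left open. Unlike the methods of \cite{Aga,Jerad}, ours needs the problem constants, and for $p\ge3$ its subproblems may be nonconvex. A parameter-free method with tractable steps and the same evaluation count would be of practical interest. Our lower bounds do not cover randomized algorithms, nor the range $\delta\gg L_1^{-1/p}$, where \eqref{LS} is more restrictive.

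\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{prox}}\label{appA}

Consider a $j$-step from $z$, with $\theta=(3+\|z\|)^{-1/2}$ and $E=h_j(z)-\min h_j$. On $\B(z,2)$ the function $h_j$ is $\big(\frac{3+\|z\|}{200},\frac1{200}\big)$-regular. Lemma~\ref{step} thus applies with $\alpha\le\theta/200$ and $\beta\le1/200$.

Suppose that the step is not terminal. The second bound of Lemma~\ref{step} gives $\theta<1.1\,\omega+\theta/20$, so
\begin{equation}\label{nonterm}
E\ge\omega>\theta/2 .
\end{equation}
The first bound then shows that $h_j$ decreases by at least $\omega/2$. By strong convexity the minimizer of $h_j$ is within $\sqrt{2E}$ of $z$, and $\theta\le\sqrt{2E}$ by \eqref{nonterm}. Moving the fraction $\theta/\sqrt{2E}$ of the way towards it shows that $\omega\ge\theta\sqrt{E/2}$. Hence a nonterminal step decreases $\sqrt E$ by at least $\theta/6$.

We have $h_j\ge2^{-j}h_0$, with equality at $0$. So the gap of $h_j$ at $0$ is at most $2^{-j}G$. By \eqref{nonterm}, the first line of \texttt{PROX} ends with $J\le3+\log_2(1+G)$. In each later stage the nonterminal iterates stay in a bounded level set of $h_j$. The radii are therefore bounded below, and the stage ends.

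For $j<J$ let $E_j=h_j(z_{j+1})-\min h_j$. Each $z_j$ has $h_j$-gap at most $1/2$ and lies within distance $1$ of the minimizer of $h_j$. Since $h_j=2h_{j+1}-\frac12\|\cdot\|^2$,
\[
0\le E_j\le\tfrac12+h_j(z_{j+1})-h_j(z_j)\le\tfrac32+\tfrac12\big(\|z_j\|^2-\|z_{j+1}\|^2\big).
\]
Let $Q=1+\|z_0\|+J$. Summation gives $\sum_jE_j\le2Q^2$ and $\|z_j\|\le2Q$. Every step of stage $j$ starts within $\sqrt{2E_j}+1$ of $z_j$, hence in $\B(0,5Q)$. Its radius is at least $(8Q)^{-1/2}$. The total number of steps is thus at most
\[
2J+1+6\sqrt{8Q}\sum_{j<J}\sqrt{E_j}\le2J+1+6\sqrt{8Q}\sqrt{2JQ^2}=\Oh(Q^2).
\]
Apart from the evaluation at $0$, each step needs one evaluation. \qed

\subsection{Proof of Lemma~\ref{smax}}\label{appB}

Let $\Xi(s)=3+H(s-2)$ for $s\ge0$, and let $\zeta(t)=\log\Xi(e^t)$. Then $1+s\le\Xi(s)\le3+s$, and
\[
\zeta(t)=\log3\quad(t\le0),\qquad \zeta(t)=\log(1+e^t)\quad(t\ge\log3).
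\]
The function $\Xi-s\Xi'$ is nonincreasing and equals $1$ for $s\ge3$. With $s=e^t$,
\[
1-\zeta'=\frac{\Xi-s\Xi'}{\Xi},\qquad \zeta''=s\,\frac{\Xi'(\Xi-s\Xi')+s\,\Xi''\,\Xi}{\Xi^2}\ge0 .
\]
So $\zeta$ is convex, $0\le\zeta'<1$, and $1-\zeta'\ge1/4$ for $t\le\log3$. With the explicit formula for $t\ge\log3$, this gives
\begin{equation}\label{zeta}
|\zeta^{(k)}|\le C(1-\zeta')\qquad(2\le k\le p+1).
\end{equation}

For $z\in\R^\ell$ define
\[
S_\ell=z_\ell+\log3,\qquad S_i=z_i+\zeta(S_{i+1}-z_i)\quad(i<\ell),\qquad S=S_1,
\]
and put $\Phi(u)=\ell^{-1}S(z)$ with $z_i=-\kappa u_i-2i$. By downward induction, each $S_i$ is convex and its gradient is a probability vector. Likewise $\sum_ie^{z_i}\le e^S\le3\sum_ie^{z_i}$. Since $\kappa/\ell=\sqrt\ell$ and $3\sum_{i\ge1}e^{-2i}<1$, part (i) follows.

If $u_i=\dots=u_\ell=0$, then $z_{j+1}=z_j-2$ for $i\le j<\ell$. Because $\log3<2$, downward induction gives $S_j=z_j+\log3$ near this point for all $j\ge i$. This proves (iii).

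For (ii), we first show that $\|\nabla^kS_i\|\le C$ for all $i$ and $1\le k\le p+1$. This holds for $k=1$. If it holds for all orders below $k$, the chain rule and \eqref{zeta} give
\[
\|\nabla^kS_i\|\le\zeta'\,\|\nabla^kS_{i+1}\|+C(1-\zeta'),
\]
where $\zeta'$ is evaluated at $S_{i+1}-z_i$. Since $\nabla^kS_\ell=0$, the bound $C$ propagates to every $i$.

Now fix $z$. Let $j$ be the first index with $S_{j+1}-z_j\le\log3$, or $j=\ell$ if there is none. Near $z$ we have $e^S=\sum_{i<j}e^{z_i}+e^{S_j}$. At $z$, this gives $e^{z_i}=e^S\partial_iS$ for $i<j$, and $e^{S_j}\le4e^S\partial_jS$. Consequently
\[
\|\nabla^ke^S\|\le\max_{i<j}e^{z_i}+Ce^{S_j}\le Ce^S\|\nabla S\|\qquad(2\le k\le p+1),
\]
and $\|\nabla e^S\|=e^S\|\nabla S\|$. Apply the chain rule to $S=\log e^S$ and use $\|\nabla S\|\le1$. We obtain $\|\nabla^kS\|\le C\|\nabla S\|$ everywhere. The case $k=2$ and Gronwall's inequality give $\|\nabla S(z')\|\le C\|\nabla S(z)\|$ for $\|z'-z\|\le1$. Rescaling proves (ii). \qed

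\end{document}
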